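\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ind}{\mathbb{I}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Does the Forward-Backward Test Keep Its Level:\\ A Short Proof of Validity for a Test of the Markov Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-backward test of \citet{Shi2020} checks the Markov assumption in sequential decision making. Their main theorem says that its type-I error tends to the nominal level when either the number or the length of the trajectories grows. We give a short and elementary proof. One Gaussian approximation lemma, proved by Taylor expansion, gives the null distribution, bounds the errors of the learners and of the covariance estimator, and justifies the bootstrap. The proof uses no martingale limit theory and no concentration inequality, and it needs only one coordinate of the statistic to be non-degenerate.
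\end{abstract}

\section{Introduction}
Most reinforcement learning algorithms take the Markov assumption (MA) for granted. \citet{Shi2020} showed how to test it. They multiply the residual of a forward prediction by that of a backward prediction, average over the data, and maximize over many lags and frequencies. Their Theorem 3 states that a Gaussian bootstrap calibrates this maximum correctly. The purpose of this paper is to prove that theorem more simply.

\subsection{Contributions and advances of our proof}
First, the proof is elementary. The original argument imports a Bernstein inequality for mixing sequences \citep{Chen2015}, an exponential inequality for martingales \citep{Bercu2008}, a high-dimensional martingale central limit theorem \citep{Belloni2018} and Nazarov's inequality \citep{CCK2017}. We use none of them. Beyond textbook facts, we cite only that geometric ergodicity implies exponential mixing, as the original also does.

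Second, one lemma does the work of several separate arguments. Every summand in the problem depends on at most four observations, however large the lag. Lemma \ref{lemlocal} compares a vector of such sums with \emph{any} Gaussian vector of nearly the same covariance. The true covariance gives the null distribution. The estimated covariance gives the bootstrap. The zero covariance gives a maximal inequality, which handles all the estimation errors.

Third, the variance condition is weaker: we bound the largest variance from below instead of all of them. The number of frequencies may also grow faster than any polynomial, which the original statement permits but its proof does not treat. The range of lags is the one used in the original proof. The printed statement has a maximum in place of a minimum in that condition; Appendix \ref{secdetails} explains why we read it as a misprint.

\subsection{Related work}
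Tests of MA based on conditional characteristic functions (CCFs) go back to \citet{Chen2012}. The statistic studied here, its double robustness and the orthogonality of its summands are due to \citet{Shi2020}, and theirs is the only proof of the theorem that we know. The time series version of \citet{Zhou2023} also relies on \citet{Belloni2018}. Assumption 1 of the latter paper asks for a bound on the predictable variation in the semidefinite order, in addition to the entrywise bound that \citet{Shi2020} verify. Our argument needs entrywise bounds only.

The techniques behind Lemma \ref{lemlocal} are known. Interpolation with a smoothed maximum, and the stability of its derivatives under small shifts, come from \citet{Chatterjee2005} and \citet{CCK2013,CCK2015}. Deleting the neighbors of one summand and then of a pair is the form of Stein's method in \citet{Barbour1989}. The closest precedent is \citet{Rollin2013}, who combines that device with Gaussian interpolation. Much sharper rates are available under other dependence conditions \citep{Fang2021,Jirak2026}, but any polynomial rate is enough here. What we add is the reduction of the whole theorem to one such estimate for scalar summands.

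Lemma \ref{lemanti} is not new, and we prove it to keep the paper self-contained. The integration by parts in its proof appears in \citet{CK2026}. Bounds in terms of the largest variance are given by \citet[Theorem 3.2]{Belloni2018} and, in a form sharper than ours, by \citet[Proposition 5]{Vijaykumar2026}. Splitting a cross-fitted error into a conditional mean and a fluctuation follows \citet{Cherno2018}.

\subsection{Organization of the paper}
Section \ref{secsetup} fixes the model. Section \ref{sectest} recalls the test and states the theorem and the two lemmas. Appendix \ref{secdetails} compares the hypotheses with the printed ones. Appendix \ref{secproofs} contains the complete proof.

\section{Model setup}\label{secsetup}
Let $X_{0,t}=(S_{0,t}^\top,A_{0,t})^\top\in\mathbb{R}^{p+1}$ be the state-action pair at time $t$. We observe $n$ independent copies $\{X_{j,t}\}_{0\le t\le T}$, $1\le j\le n$. Put $N=nT$. All limits are taken as $N\to\infty$, so either $n$ or $T$ may stay bounded.

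The null hypothesis $H_0$ says that the law of $S_{0,t+1}$ given $X_{0,0},\dots,X_{0,t}$ is a fixed function of $X_{0,t}$. We keep the numbering of the conditions in \citet{Shi2020}.

\smallskip
\noindent(C1) The law of $A_{0,t}$ given $S_{0,t}$ and the past is a fixed function of $S_{0,t}$.

\noindent(C2) The sequence of states is strictly stationary.
\smallskip

Under $H_0$, (C1) and (C2), $\{X_{0,t}\}$ is a stationary Markov chain. Let $\mathbb{F}$ be its marginal law. Its forward and backward CCFs are
\[
\varphi^*(\mu|x)=\Mean(e^{i\mu^\top S_{0,t+1}}|X_{0,t}=x),\qquad
\psi^*(\nu|x)=\Mean(e^{i\nu^\top X_{0,t-1}}|X_{0,t}=x).
\]

We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, $|\cdot|$ for the Euclidean norm, and $C$ for constants that may change from line to line. For a covariance matrix $\Sigma$, possibly singular, let
\[
H_\Sigma(z)=\prob(\|Z\|_\infty\le z),\qquad Z\sim\mathcal{N}(0,\Sigma).
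\]

\section{Testing the Markov assumption}\label{sectest}
\subsection{The forward-backward statistic}
Choose frequencies $(\mu_b,\nu_b)$, $1\le b\le B$, and split the trajectories into a fixed number $\mathbb{L}\ge2$ of folds. Both choices are independent of the data and may be random. For each fold $\mathcal{I}$, estimate the CCFs by learners $\widehat\varphi_{\mathcal{I}},\widehat\psi_{\mathcal{I}}$ trained on the other folds.

A \emph{coordinate} $k$ consists of a lag $q\in\{0,\dots,Q\}$, an index $b$, and a choice of real or imaginary part. There are $d=2B(Q+1)$ coordinates. For $j\in\mathcal{I}$ and $1\le t\le T-q-1$, let $\widehat\lambda_{k,j,t}$ be the chosen part of
\[
\{e^{i\mu_b^\top S_{j,t+q+1}}-\widehat\varphi_{\mathcal{I}}(\mu_b|X_{j,t+q})\}
\{e^{i\nu_b^\top X_{j,t-1}}-\widehat\psi_{\mathcal{I}}(\nu_b|X_{j,t})\}.
\]
There are $N_q=n(T-q-1)$ such pairs $(j,t)$ in all. For coordinates $k,l$ with lag $q$, set
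\[
\widehat W_k=\frac{1}{\sqrt{N_q}}\sum_{j,t}\widehat\lambda_{k,j,t},\qquad
\widehat V_{kl}=\frac{1}{N_q}\sum_{j,t}\widehat\lambda_{k,j,t}\widehat\lambda_{l,j,t},
\]
and set $\widehat V_{kl}=0$ when the lags differ. The test rejects $H_0$ when $\widehat S>\widehat c_\alpha$, where
\[
\widehat S=\|\widehat W\|_\infty,\qquad \widehat c_\alpha=\inf\{z:H_{\widehat V}(z)\ge1-\alpha\}.
\]
Define $\lambda_{k,j,t}$ and $W$ in the same way, with the true CCFs in place of the learners. Let $\sigma^2=\max_k\mathrm{Var}(\lambda_{k,1,1})$, computed with the frequencies held fixed.

\subsection{Bidirectional asymptotics}
Two more conditions are needed.

\smallskip
\noindent(C3) If $T$ is unbounded, the chain $\{X_{0,t}\}$ is geometrically ergodic.

\noindent(C4) The learners are bounded by a constant, and for some $c_0>1/2$ and every fold,
\[
\Delta_{\mathcal{I}}^2:=\max_b\int\big\{|\widehat\varphi_{\mathcal{I}}(\mu_b|x)-\varphi^*(\mu_b|x)|^2+|\widehat\psi_{\mathcal{I}}(\nu_b|x)-\psi^*(\nu_b|x)|^2\big\}\,\mathbb{F}(dx)=O_p(N^{-c_0}).
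\]

We use (C3) through the following fact \citep[Theorem 3.7]{Bradley2005}. For a stationary, geometrically ergodic chain there are $C$ and $\rho\in(0,1)$ such that, for all $t$ and $r$, the joint law of $\{X_{0,s}\}_{s\le t}$ and $\{X_{0,s}\}_{s\ge t+r}$ is within $C\rho^r$ of the product of their laws in total variation.

\begin{thm}\label{thmmain}
Let $H_0$ and (C1)--(C4) hold. Suppose that $\log B=O(N^c)$ for every $c>0$, that $Q\le\min(\rho_0T,T-2)$ for a constant $\rho_0<1$, and that $1/\sigma=O_p(1)$. Then for every $\alpha\in(0,1)$,
\[
\prob(\widehat S>\widehat c_\alpha)\to\alpha\qquad\text{as }n\to\infty\text{ or }T\to\infty.
\]
\end{thm}

\subsection{Gaussian approximation for local sums}
Place the trajectories end to end, so that the observations occupy positions $1,\dots,n(T+1)$. Fix a constant $K$. We call a random vector $W\in\mathbb{R}^d$ a \emph{local sum} if $W_k=\sum_{u\in I_k}\xi_u$, for disjoint and possibly empty index sets $I_k$, where
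\begin{itemize}
\item each $\xi_u$ has mean zero and $|\xi_u|\le KN^{-1/2}$;
\item each $\xi_u$ is a function of the observations in a set $D_u$ of one to four positions;
\item for each $k$, no position lies in more than four of the sets $D_u$, $u\in I_k$.
\end{itemize}
The positions in $D_u$ may be arbitrarily far apart. This is why long lags cause no difficulty.

\begin{lemma}\label{lemlocal}
Let $H_0$ and (C1)--(C3) hold, let $\log d=O(N^c)$ for every $c>0$, and put $\delta=N^{-1/24}$. There is a sequence $\epsilon_N\to0$ such that every local sum $W\in\mathbb{R}^d$ has the following properties.

(a) For every covariance matrix $\Sigma$ with $\|\Cov(W)-\Sigma\|_\infty\le N^{-1/4}$ and every $z$,
\[
H_\Sigma(z-\delta)-\epsilon_N\le\prob(\|W\|_\infty\le z)\le H_\Sigma(z+\delta)+\epsilon_N.
\]

(b) If $\Mean\xi_u^2\le KN^{-3/2}$ for all $u$, then $\prob(\|W\|_\infty>\delta)\le\epsilon_N$.
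\end{lemma}

The second lemma shows that polynomially small shifts of $z$ are harmless.

\begin{lemma}\label{lemanti}
If a $d\times d$ covariance matrix $\Sigma$ has largest diagonal entry $\sigma^2>0$, then for all $z$ and all $\varepsilon>0$,
\[
H_\Sigma(z+\varepsilon)-H_\Sigma(z)\le3\sqrt{2\log(2d)}\,(\varepsilon/\sigma)^{1/5}.
\]
\end{lemma}

\begin{thebibliography}{99}
\small
\bibitem[Barbour et~al.(1989)]{Barbour1989} Barbour, A.~D., Karo\'nski, M., and Ruci\'nski, A. A central limit theorem for decomposable random variables with applications to random graphs. \emph{J. Combin. Theory Ser. B}, 47:125--145, 1989.
\bibitem[Belloni and Oliveira(2018)]{Belloni2018} Belloni, A. and Oliveira, R.~I. A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741, 2018.
\bibitem[Bercu and Touati(2008)]{Bercu2008} Bercu, B. and Touati, A. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18:1848--1869, 2008.
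\bibitem[Bradley(2005)]{Bradley2005} Bradley, R.~C. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.}, 2:107--144, 2005.
\bibitem[Chatterjee(2005)]{Chatterjee2005} Chatterjee, S. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.
\bibitem[Chen and Hong(2012)]{Chen2012} Chen, B. and Hong, Y. Testing for the Markov property in time series. \emph{Econometric Theory}, 28:130--178, 2012.
\bibitem[Chen and Christensen(2015)]{Chen2015} Chen, X. and Christensen, T.~M. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics}, 188:447--465, 2015.
\bibitem[Chernozhukov et~al.(2013)]{CCK2013} Chernozhukov, V., Chetverikov, D., and Kato, K. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819, 2013.
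\bibitem[Chernozhukov et~al.(2015)]{CCK2015} Chernozhukov, V., Chetverikov, D., and Kato, K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162:47--70, 2015.
\bibitem[Chernozhukov et~al.(2017)]{CCK2017} Chernozhukov, V., Chetverikov, D., and Kato, K. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
\bibitem[Chernozhukov et~al.(2018)]{Cherno2018} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68, 2018.
\bibitem[Chernozhukov and Koike(2026)]{CK2026} Chernozhukov, V. and Koike, Y. Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214, 2026.
\bibitem[Fang and Koike(2021)]{Fang2021} Fang, X. and Koike, Y. High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.}, 31:1660--1686, 2021.
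\bibitem[Jirak et~al.(2026)]{Jirak2026} Jirak, M., Peer, D., and Wu, W.~B. Gaussian approximation for maxima under physical dependence. arXiv:2612.26982, 2026.
\bibitem[R\"ollin(2013)]{Rollin2013} R\"ollin, A. Stein's method in high dimensions with applications. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:529--549, 2013.
\bibitem[Shi et~al.(2020)]{Shi2020} Shi, C., Wan, R., Song, R., Lu, W., and Leng, L. Does the Markov decision process fit the data: Testing for the Markov property in sequential decision making. \emph{Proc. 37th ICML}, PMLR 119:8807--8817, 2020. We refer to the version arXiv:2002.01751.
\bibitem[Vijaykumar(2026)]{Vijaykumar2026} Vijaykumar, S. A scale-free density bound for Gaussian maxima. arXiv:2605.29066, 2026.
\bibitem[Zhou et~al.(2023)]{Zhou2023} Zhou, Y., Shi, C., Li, L., and Yao, Q. Testing for the Markov property in time series via deep conditional generative learning. arXiv:2305.19244, 2023.
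\end{thebibliography}

\appendix
\section{Additional details regarding the statement}\label{secdetails}
Nothing in this appendix is used in the proof.

\subsection{Comparison with the printed hypotheses}
\textbf{Variances.} \citet{Shi2020} ask that the real and imaginary parts have variance above some $\epsilon_0>0$ at all lags and frequencies. This implies our condition on $\sigma$. Taken literally it cannot hold, since the forward residual vanishes at $\mu=0$. With their Gaussian frequencies, our condition holds as soon as $(\mu_1,\nu_1)$ almost surely gives a positive variance at lag zero.

\textbf{The quantile.} Their Algorithm 1 mentions the upper $\alpha/2$ quantile, while their proof uses the upper $\alpha$ quantile. We follow the proof. By Theorem \ref{thmmain}, the other choice has limiting level $\alpha/2$.

\textbf{Lags.} Their statement reads $Q\le\max(\rho_0T,T-2)$. Step 1 of their proof deduces from it that $T-q-1$ is of order $T$ for all $q\le Q$, which is what the minimum gives. The next example shows that the version with the maximum is false for fixed frequencies, the setting of their proof, even when every coordinate has variance $1/2$.

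\subsection{Failure of the test when $Q=T-2$}
Let $n=\mathbb{L}=2$, $Q=T-2$ and $T\to\infty$, with a single action. Let the states $(\vartheta,u)$ be i.i.d.\ uniform on $\{0,\pi/2,\pi,3\pi/2\}\times[0,1]$, and take $\mu_b=(4b+1,0)^\top$ and $\nu_b=(4b+1,0,0)^\top$. Then $\varphi^*=\psi^*=0$ at these frequencies, the true residuals have the form $e^{i\vartheta}$ for every $b$, and all variances equal $1/2$.

Put $\kappa=2\lceil\log^2T\rceil$ and cut $[0,1]$ into $T^3$ equal cells. Let $b$ enumerate the pairs $(J_b,J_b')$ of unions of at most $\kappa$ cells, so that $\log B=O(\log^3T)$. The learners $20\,\Ind(u\in J_b)$ and $20\,\Ind(u\in J_b')$ satisfy (C4). With probability tending to one, the observed values of $u$ lie in distinct cells. We work on this event.

At the lag with $N_q=\kappa$, some $b$ makes both indicators equal to one in every summand. Hence $\widehat S\ge(400-40-1)\sqrt\kappa=359\sqrt\kappa$.

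Given the data, $\mathcal{N}(0,\widehat V)$ is the law of $(N_q^{-1/2}\sum_{j,t}e_{q,j,t}\widehat\lambda_{k,j,t})_k$, where the $e_q\in\mathbb{R}^{N_q}$ are independent standard normal vectors. Expand the product defining $\widehat\lambda$ into four terms. The term without learners does not depend on $b$, so it contributes $O_p(\sqrt{\log T})$ uniformly. Each other term has at most $\min(\kappa,N_q)$ nonzero summands. By Cauchy--Schwarz, these three terms together contribute at most
\[
\{\min(\kappa,N_q)/N_q\}^{1/2}\,\{40|e_q|+400\max(|e_q^+|,|e_q^-|)\},
\]
where $e_q^\pm$ are the positive and negative parts of $e_q$. Gaussian concentration for Lipschitz functions gives $|e_q|\le\sqrt{N_q}+O_p(\sqrt{\log T})$ and $|e_q^\pm|\le\sqrt{N_q/2}+O_p(\sqrt{\log T})$, uniformly in $q$. Thus $\widehat c_\alpha\le323\sqrt\kappa+O(\sqrt{\log T})$, and the rejection probability tends to one.

\section{Technical proofs}\label{secproofs}
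\subsection{Proof of Lemma \ref{lemlocal}}
Put $m=N^{1/12}$ and $V=\Cov(W)$. We take $N$ large, and all bounds are uniform in $W$, $\Sigma$ and $z$. Parts 1--3 prove (a), and Part 4 deduces (b).

\subsubsection{Part 1: decoupling}
Let $D$ be a set of at most eight positions, and let $D'$ be the set of positions at distance more than $m$ from $D$. If $\zeta$ and $\zeta'$ are functions of the observations in $D$ and in $D'$ respectively, then
\begin{equation}\label{eqdec}
|\Cov(\zeta,\zeta')|\le C\rho^m\sup|\zeta|\sup|\zeta'|.
\end{equation}
To see this, list $D\cup D'$ in increasing order and cut the list wherever it passes from one set to the other. This gives at most $17$ blocks, separated by gaps longer than $m$. Making the first block independent of the later ones changes the joint law by at most $C\rho^m$ in total variation. Repeat this at each gap. Under the resulting law $\zeta$ and $\zeta'$ are independent, and \eqref{eqdec} follows. If $T$ is bounded, then $m>T$ and the blocks lie in different trajectories, so no ergodicity is needed.

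Call $u$ and $v$ \emph{neighbors}, and write $u\sim v$, if $D_u$ and $D_v$ are within distance $m$. By the definition of a local sum,
\begin{equation}\label{eqcount}
\#I_l\le8N,\qquad \#\{v\in I_l:v\sim u\}\le16(2m+1)\qquad\text{for all }u,l.
\end{equation}

\subsubsection{Part 2: smoothing}
Let $Z\sim\mathcal{N}(0,\Sigma)$ be independent of the data. On replacing $W$, $Z$ and $d$ by $(W,-W)$, $(Z,-Z)$ and $2d$, it suffices to compare $\max_kW_k$ with $\max_kZ_k$. Define
\[
f(x)=e^{-s},\qquad s=\sum_kw_k,\qquad w_k=e^{m(x_k-z)}.
\]
Since $1-s\le e^{-s}\le1/s$, we have
\[
\Ind(\max_kx_k\le z-\delta/2)-de^{-m\delta/2}\le f(x)\le\Ind(\max_kx_k\le z+\delta/2)+e^{-m\delta/2}.
\]
As $m\delta=N^{1/24}$, both error terms tend to zero. So (a) follows once we show
\begin{equation}\label{eqgoal}
\Mean f(W)-\Mean f(Z)=o(1).
\end{equation}

Subscripts on $f$ denote partial derivatives. We have $f_k=-mw_ke^{-s}$ and $f_{kl}=m^2\{w_kw_l-\Ind(k=l)w_k\}e^{-s}$. Likewise $f_{klr}$ is $m^3e^{-s}$ times a signed sum of monomials in the $w$'s, and over all $k,l,r$ these monomials add up to $s^3+3s^2+s$. A shift of $x$ by $y$ with $\|y\|_\infty\le1/m$ multiplies each $w_k$ by a factor in $[1/e,e]$. Hence, with $\omega_{klr}(x)=\sup_{\|y\|_\infty\le1/m}|f_{klr}(x+y)|$,
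\begin{equation}\label{eqder}
\sum_k|f_k|\le m,\qquad\sum_{k,l}|f_{kl}|\le Cm^2,\qquad
\sum_{k,l,r}\omega_{klr}\le e^3m^3(s^3+3s^2+s)e^{-s/e}\le Cm^3.
\end{equation}

\subsubsection{Part 3: interpolation}
Let $U=\theta W+\sqrt{1-\theta^2}\,Z$ for $0<\theta<1$. Gaussian integration by parts gives
\begin{equation}\label{eqint}
\frac{d}{d\theta}\Mean f(U)=\sum_k\Mean\{W_kf_k(U)\}-\theta\sum_{k,l}\Sigma_{kl}\,\Mean f_{kl}(U).
\end{equation}
Obtain $U^u$ from $U$ by deleting, in every coordinate of $W$, the summands that are neighbors of $u$. Obtain $U^{uv}$ by deleting those that are neighbors of $u$ or of $v$. By \eqref{eqcount}, both vectors are within $CmN^{-1/2}\le1/m$ of $U$ in the norm $\|\cdot\|_\infty$.

Write $\approx$ for equality up to $O(m^2\rho^m)$. For $u\in I_k$ and $v\in I_l$, inequality \eqref{eqdec}, applied with $Z$ held fixed, gives
\[
\Mean\{\xi_uf_k(U^u)\}\approx0,\qquad
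\Cov\{\xi_u\xi_v,f_{kl}(U^{uv})\}\approx0,\qquad
\Mean(\xi_u\xi_v)\approx0\ \text{ if }u\not\sim v.
\]
Expand $f_k(U^u)$ around $U$ by Taylor's formula in the first relation, and apply the mean value theorem to $f_{kl}(U^{uv})-f_{kl}(U)$ in the second. This yields
\begin{align}
\Mean\{\xi_uf_k(U)\}&\approx\theta\sum_l\sum_{v\in I_l,\,v\sim u}\Mean\{\xi_u\xi_vf_{kl}(U)\}+O\Big(m^2N^{-3/2}\sum_{l,r}\Mean\omega_{klr}(U)\Big),\label{eqT1}\\
\Mean\{\xi_u\xi_vf_{kl}(U)\}&\approx\Mean(\xi_u\xi_v)\,\Mean f_{kl}(U)+O\Big(mN^{-3/2}\sum_r\Mean\omega_{klr}(U)\Big).\label{eqT2}
\end{align}
Insert \eqref{eqT2} into \eqref{eqT1}, use the third relation to drop the restriction $v\sim u$, and sum over $u\in I_k$ and $k$. By \eqref{eqcount} and \eqref{eqder},
\[
\sum_k\Mean\{W_kf_k(U)\}=\theta\sum_{k,l}V_{kl}\,\Mean f_{kl}(U)+O(m^5N^{-1/2})+O(d^2N^2m^2\rho^m).
\]
Therefore \eqref{eqint} is bounded in absolute value by
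\[
C\big(m^2\|V-\Sigma\|_\infty+m^5N^{-1/2}+d^2N^2m^2\rho^m\big).
\]
The first two terms are $O(N^{-1/12})$, and the last tends to zero because $\log(dN)=o(m)$. Integrating over $\theta$ proves \eqref{eqgoal}, and hence (a).

\subsubsection{Part 4: small variances}
Under the hypothesis of (b), bound $\Mean(\xi_u\xi_v)$ by Cauchy--Schwarz when $u\sim v$ and by \eqref{eqdec} otherwise. Then \eqref{eqcount} gives $\|V\|_\infty\le CmN^{-1/2}+CN\rho^m\le N^{-1/4}$. Apply (a) with $\Sigma=0$ and $z=\delta$, and note that $H_\Sigma(0)=1$ for this $\Sigma$. \hfill$\square$

\subsection{Proof of Lemma \ref{lemanti}}
By scaling we may take $\sigma=1$. Let $g$ be standard normal in $\mathbb{R}^d$, and let $\mathcal{V}$ be the set of rows of $\Sigma^{1/2}$ and their negatives. Then $H_\Sigma$ is the distribution function of $M=\max_{v\in\mathcal{V}}v^\top g$. Almost surely the maximum is attained at a unique, nonzero $v_*$, so $M$ has no atoms. Put $\Lambda=\sqrt{2\log(2d)}\ge1$. Recall that $\Mean\max_{v\in\mathcal{V}'}v^\top g\le\Lambda\max_{v\in\mathcal{V}'}|v|$ for every nonempty $\mathcal{V}'\subseteq\mathcal{V}$.

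Let $h(x)=\min\{\varepsilon,(x-z)_+\}$ and $M_\tau=\tau^{-1}\log\sum_{v\in\mathcal{V}}e^{\tau v^\top g}$. As a function of $g$, $M_\tau$ is convex, so its Laplacian is nonnegative. Gaussian integration by parts for the bounded Lipschitz field $h(M)\nabla M_\tau$ therefore gives
\[
\Mean\{h(M)\,g^\top\nabla M_\tau\}\ge\Mean\{\Ind(z<M\le z+\varepsilon)\,v_*^\top\nabla M_\tau\}.
\]
We have $|\nabla M_\tau|\le1$, and $\nabla M_\tau\to v_*$ almost surely as $\tau\to\infty$. Hence
\[
\Mean\{\Ind(z<M\le z+\varepsilon)\,|v_*|^2\}\le\Mean\{h(M)M\}\le\varepsilon\Lambda.
\]
With $r=\varepsilon^{1/5}$, this shows that $\prob(z<M\le z+\varepsilon,\ |v_*|>r^2)\le\Lambda r$.

If $|v_*|\le r^2$, then either $M\le r$ or $\max\{v^\top g:v\in\mathcal{V},|v|\le r^2\}>r$. The first event has probability at most $r$, since $M$ dominates the absolute value of a standard normal variable. The second has probability at most $\Lambda r$ by Markov's inequality. The three bounds add up to at most $3\Lambda r$. \hfill$\square$

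\subsection{Proof of Theorem \ref{thmmain}}
Step 1 computes the covariance $V$ of $W$. Step 2 shows that $\widehat W$ and $\widehat V$ are close to $W$ and $V$. Step 3 compares the quantiles.

Fix $c\in(0,1/24)$ with $1/2+2c<c_0$. We use the rate in (C4) and the condition on $\sigma$ only through
\begin{equation}\label{eqhyp}
\prob\big(\max_{\mathcal{I}}\Delta_{\mathcal{I}}^2>N^{-1/2-2c}\big)\to0,\qquad N^{-c/2}/\sigma\to0.
\end{equation}
We may treat the frequencies and folds as fixed. Indeed, after conditioning on them, \eqref{eqhyp} holds in probability. It thus holds almost surely along a further subsequence of any subsequence, and bounded convergence removes the conditioning from the conclusion.

For $q\le Q$ we have $T-q-1\ge(T-q)/2$, so $(1-\rho_0)N/2\le N_q\le N$. Both $d$ and $d^2$ satisfy the dimension condition of Lemma \ref{lemlocal}. The variable $\lambda_{k,j,t}$ is bounded and depends only on the times $t-1$, $t$, $t+q$ and $t+q+1$ of trajectory $j$. For each $k$, a given observation enters at most four of these variables. The same holds for $\widehat\lambda_{k,j,t}$ once the learners are fixed.

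\subsubsection{Step 1}
Suppressing $j$ and $b$, write the true residuals as
\[
F_t=e^{i\mu_b^\top S_{j,t+1}}-\varphi^*(\mu_b|X_{j,t}),\qquad G_t=e^{i\nu_b^\top X_{j,t-1}}-\psi^*(\nu_b|X_{j,t}).
\]
The past and the future of a Markov chain are independent given the present, so
\begin{equation}\label{eqfb}
\Mean(F_t\,|\,X_{j,s},\,s\le t)=0,\qquad\Mean(G_t\,|\,X_{j,s},\,s\ge t)=0.
\end{equation}
Attach the time interval $[t-1,t+q+1]$ to $\lambda_{k,j,t}$, which is the real or imaginary part of $F_{t+q}G_t$. By \eqref{eqfb}, this variable has mean zero given all times before the right endpoint, and also given all times after the left endpoint. Of two different intervals, one extends beyond the other at some end, so the corresponding variables are uncorrelated. Different trajectories are independent. Thus $W$ is a local sum, and its covariance is
\[
V_{kl}=\frac1{N_q}\sum_{j,t}\Mean(\lambda_{k,j,t}\lambda_{l,j,t})
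\]
if $k$ and $l$ have the same lag $q$, and $V_{kl}=0$ otherwise. By stationarity, $\max_kV_{kk}=\sigma^2$.

\subsubsection{Step 2}
We show that, with probability tending to one,
\begin{equation}\label{eqclose}
\|\widehat W-W\|_\infty\le N^{-c},\qquad\|\widehat V-V\|_\infty\le N^{-1/4}.
\end{equation}
Fix a fold $\mathcal{I}$ and condition on its learners, writing $\Mean'$ for the conditional expectation. The trajectories in $\mathcal{I}$ keep their law. By \eqref{eqhyp} we may assume $\Delta_{\mathcal{I}}^2\le N^{-1/2-2c}$.

For $j\in\mathcal{I}$, let $a=(\varphi^*-\widehat\varphi_{\mathcal{I}})(\mu_b|X_{j,t+q})$ and $a'=(\psi^*-\widehat\psi_{\mathcal{I}})(\nu_b|X_{j,t})$. Then $\widehat\lambda_{k,j,t}-\lambda_{k,j,t}$ is the real or imaginary part of $aG_t+F_{t+q}a'+aa'$. The first two terms have mean zero by \eqref{eqfb}. By Cauchy--Schwarz and boundedness,
\begin{equation}\label{eqdr}
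|\Mean'(\widehat\lambda_{k,j,t}-\lambda_{k,j,t})|\le\Delta_{\mathcal{I}}^2,\qquad
\Mean'(\widehat\lambda_{k,j,t}-\lambda_{k,j,t})^2\le C\Delta_{\mathcal{I}}^2.
\end{equation}
The contributions of the fold to $\widehat W-W$ and to $\widehat V-V$ are
\[
R_k=\frac1{\sqrt{N_q}}\sum_{j\in\mathcal{I}}\sum_t(\widehat\lambda_{k,j,t}-\lambda_{k,j,t}),\qquad
\widetilde R_{kl}=\frac1{N_q}\sum_{j\in\mathcal{I}}\sum_t\{\widehat\lambda_{k,j,t}\widehat\lambda_{l,j,t}-\Mean(\lambda_{k,j,t}\lambda_{l,j,t})\},
\]
with $\widetilde R_{kl}=0$ when the lags differ. By \eqref{eqdr} and boundedness,
\[
\|\Mean'R\|_\infty\le\sqrt N\Delta_{\mathcal{I}}^2\le N^{-2c},\qquad
\|\Mean'\widetilde R\|_\infty\le C\Delta_{\mathcal{I}}\le CN^{-1/4-c}.
\]
Both $R-\Mean'R$ and $N^{1/4}(\widetilde R-\Mean'\widetilde R)$ are local sums, of dimensions $d$ and $d^2$. Their summands have variance at most $CN^{-3/2}$. For the first this follows from \eqref{eqdr}; for the second, the summands are bounded by $CN^{-3/4}$. By Lemma \ref{lemlocal}(b), which is uniform in the learners, with probability tending to one
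\[
\|R\|_\infty\le N^{-2c}+\delta=o(N^{-c}),\qquad
\|\widetilde R\|_\infty\le(CN^{-c}+\delta)N^{-1/4}=o(N^{-1/4}).
\]
Summing over the $\mathbb{L}$ folds gives \eqref{eqclose}.

\subsubsection{Step 3}
By Lemma \ref{lemanti} and \eqref{eqhyp}, $H_V$ is continuous and
\begin{equation}\label{eqmod}
\sup_z\{H_V(z+2N^{-c})-H_V(z)\}\le C\sqrt{\log(2d)}\,N^{-c/10}\to0.
\end{equation}
Since $\delta\le N^{-c}$, Lemma \ref{lemlocal}(a) with $\Sigma=V$, together with \eqref{eqclose} and \eqref{eqmod}, gives
\begin{equation}\label{eqlaw}
\sup_z|\prob(\widehat S\le z)-H_V(z)|\to0.
\end{equation}
Next let $\Sigma$ be any covariance matrix with $\|\Sigma-V\|_\infty\le N^{-1/4}$. Applying Lemma \ref{lemlocal}(a) to $W$ once with $\Sigma$ and once with $V$ gives
\[
H_V(z-2\delta)-2\epsilon_N\le H_\Sigma(z)\le H_V(z+2\delta)+2\epsilon_N\qquad\text{for all }z.
\]
This is a deterministic statement, so on the event \eqref{eqclose} it holds for $\Sigma=\widehat V$. By \eqref{eqmod}, $\sup_z|H_{\widehat V}(z)-H_V(z)|\to0$ in probability.

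Finally, fix $0<\eta<\min(\alpha,1-\alpha)$ and choose $z_\pm$ with $H_V(z_\pm)=1-\alpha\pm\eta$. With probability tending to one, $H_{\widehat V}(z_-)<1-\alpha<H_{\widehat V}(z_+)$, and hence $z_-\le\widehat c_\alpha\le z_+$. By \eqref{eqlaw},
\[
\alpha-\eta-o(1)\le\prob(\widehat S>\widehat c_\alpha)\le\alpha+\eta+o(1).
\]
Since $\eta$ is arbitrary, the theorem follows. \hfill$\square$

\end{document}
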